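# One-player lower-bounded average-energy games are PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lower-bounded average-energy game, a controller must keep the accumulated energy non-negative and hold its long-run average at or below a threshold. Bouyer, Markey, Randour, Larsen and Laursen introduced these games. They showed that, with numbers written in binary, the one-player case is NP-hard and belongs to PSPACE.

We prove that it is PSPACE-complete, already in two restricted settings. In the first, only one state offers a choice. The task is then to minimize the average height of a non-negative walk whose steps come from a given finite set of integers, only one of which is negative. In the second, the game graph is fixed, with 62 states, and the input consists of the weights and the threshold. We also construct games of size polynomial in $n$ in which the cycle of every winning lasso requires a straight-line program of size $2^{\Omega(n)}$.

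## 1 Introduction

**Energy objectives.** Weighted graphs model systems that store and spend a resource, whose level is the running sum of the weights. Energy objectives [2] ask that this level stay non-negative, and possibly below a capacity $U$. The capacity matters a great deal for complexity. With one player, the problem is in P without it [2] and PSPACE-complete with it [9].

**Average-energy games.** Bouyer et al. [4, 5] add the requirement that the long-run average of the level be at most a threshold $t$. They denote the resulting problem by $\mathit{AE}_{LU}$ when a capacity is given and by $\mathit{AE}_L$ when it is not. For one-player $\mathit{AE}_L$ games, they proved NP-hardness and gave a pseudo-polynomial algorithm [4], later refined to run in polynomial space [5]. The gap between NP and PSPACE is recorded again in [3].

One might expect the answer to be NP. Without a capacity, nothing can test that the level is small, and reachability with one unbounded counter is in NP [10]. We show that a single constraint on the average can enforce exponentially many such tests.

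**Motivating example.** At each step, the operator of a tank either adds a dose from a fixed list or releases a fixed quantity. With doses $1$ and $3$ and a release of $4$, the periodic sequence of levels $(0,1,4)^\omega$ has average $5/3$. Using only the small dose gives average $2$, and using the two doses in the other order gives $7/3$. So the average influences both which doses are used and in which order. We prove that optimal operation of such a tank is PSPACE-complete when the quantities are given in binary.

| One-player $\mathit{AE}_L$, binary encoding | Bounds from [4, 5] | This paper |
|---|---|---|
| arbitrary games | NP-hard, in PSPACE | PSPACE-complete |
| one choice state, one negative weight | in PSPACE | PSPACE-complete |
| one fixed graph with 62 states | in PSPACE | PSPACE-complete |

*Table 1: Complexity of deciding whether the player wins.*

**Contributions.** Table 1 lists the complexity results.

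A) The one-player $\mathit{AE}_L$ problem is PSPACE-complete, even when a single state has several successors and a single edge has negative weight (Thm. 8). We store data in the digits of the energy level and refund exactly the cost of holding it. Correct computations then break even, and any incorrect one loses. We next show that the control structure and the refunds can both be encoded in the sizes of the steps.

B) Winning plays may have no short description (Thm. 9). The games used in [4] to show that memory is needed have winning cycles that are long but highly compressible. Ours are incompressible by straight-line programs, without any complexity assumption.

C) The problem is PSPACE-complete on one fixed graph (Thm. 13). Hence, unless $\mathrm P=\mathrm{PSPACE}$, the pseudo-polynomial algorithm of [4] cannot be replaced by one that is polynomial for each fixed number of states.

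In settings A and C, it is also PSPACE-hard to approximate the optimal average within additive error $W^{1-\varepsilon}$, where $W$ is the largest absolute weight and $\varepsilon>0$ is fixed (Cor. 14). We claim nothing about approximation within a constant factor.

**Related work.** The payoff goes back to Thuijsman and Vrieze [13], and Boros et al. [1] study it without energy constraints. Two-player $\mathit{AE}_L$ games were shown decidable and EXPSPACE-hard in [3]. That lower bound relies on the opponent.

Chatterjee, Henzinger and Otop [7, Thm. 15] state that the average problem for one-dimensional vector addition systems with states, with binary updates, is NP-complete. Their problem contains the $\liminf$ version of ours, to which our lower bounds also apply. Their upper bound therefore cannot hold for thresholds written in binary, unless $\mathrm{NP}=\mathrm{PSPACE}$. Our thresholds are exponentially large, so our results do not bear on unary thresholds.

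The closest lower bounds concern counters *with* a capacity. Fearnley and Jurdziński [9] proved reachability PSPACE-hard in that model, and we borrow their idea of stacking several quantities in the digits of one counter. Chen et al. [8] recently extended their result to one control state. Like our Sect. 4, their proof uses rounds of positive steps ended by a negative one, with control information in separate digits. Both papers use the capacity to rule out incorrect runs, which we cannot do.

The doubling scheme of Sect. 3.2 is Savitch's [12]. In Sect. 5.2 we store a finite set in the residues of a continued fraction expansion, an idea of Nguyen and Pak [11].

## 2 Preliminaries

**Graph games.** A *one-player game* is a finite directed graph $(S,E)$ with a weight function $w\colon E\to\mathbb Z$ and an initial state. A *play* is an infinite path $\pi=s_0s_1\dots$ from the initial state. As there is no opponent, we identify strategies with plays.

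**Payoffs of plays.** The *energy level* after $i$ edges and the *average-energy* of $\pi$ are
$$\mathit{EL}_i(\pi)=\sum_{j<i}w(s_j,s_{j+1}),\qquad \overline{\mathit{AE}}(\pi)=\limsup_{\nu\to\infty}\frac1\nu\sum_{i=1}^{\nu}\mathit{EL}_i(\pi).$$
We write $\underline{\mathit{AE}}$ for the $\liminf$ variant. A play is *safe* if all its energy levels are non-negative. The *value* of a game is the infimum of $\overline{\mathit{AE}}$ over safe plays.

**Decision problem.** All numbers are written in binary, and all reductions run in polynomial time.

**Problem 1** (one-player $\mathit{AE}_L$). *Given a one-player game and $t\in\mathbb Q$, is there a safe play $\pi$ with $\overline{\mathit{AE}}(\pi)\le t$?*

Such a play is *winning*. The only result on these games that we use is that Problem 1 belongs to PSPACE [5].

**Priced automata.** Our reductions pass through a richer model. A *priced automaton* has finitely many states, one of them initial, and finitely many transitions, possibly parallel. Each transition has an *effect* $w\in\mathbb Z$, an integer *rate* $\lambda\ge1$ and a *price* $c\in\mathbb Z$.

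A *configuration* is a state together with a *level* $x\in\mathbb N$. A transition can be taken from level $x$ if $x+w\ge0$. It then leads to level $x+w$, at *cost* $\lambda x+c$.

A *run* is a finite sequence of consecutive such moves, starting in any configuration. Its cost is the sum of their costs. A non-empty run is *closed* if it ends in the configuration where it starts. Rotating a closed run preserves its cost. We call an automaton

- *cheap* if some closed run from the initial state at level $0$ has cost at most $0$;
- *expensive* if every closed run has positive cost.

Every automaton produced by our reductions will be one or the other. We view a game with an integer threshold $t$ as the priced automaton in which every edge has rate $1$ and price $-t$.

## 3 Computing with the Average-Energy

Auxiliary constants are local to the construction in which they appear. All have polynomially many bits and can be computed in polynomial time.

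### 3.1 Two properties of costs

**Closed runs suffice.** High levels are costly, so a run of low cost must repeat configurations often. This lets us reason about closed runs instead of plays.

**Lemma 1.** *Consider a priced automaton with $s$ states and all prices at least $-p$, where $p\in\mathbb N$. Let $\Gamma=s(p+1)^2+1$. If the automaton is expensive, every run of $\nu$ moves costs at least $\nu/\Gamma-\Gamma$.*

*If a game with integer threshold $t$ is cheap, it has a winning play. If it is expensive, every safe play satisfies $\underline{\mathit{AE}}\ge t+1/\Gamma$.*

*Proof.* A move from a level above $p$ costs at least $1$, and any other move costs at least $-p$. There are $s(p+1)$ configurations of level at most $p$. Call a run *simple* if its moves start in pairwise distinct configurations. A simple run of $\nu$ moves thus costs at least $\nu-\Gamma+1$. If it is closed and the automaton is expensive, it costs at least $\max(1,\nu-\Gamma+1)\ge\nu/\Gamma$. Every run decomposes into simple closed runs and one remaining simple run, which gives the bound.

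In a game, the first $\nu$ edges of a safe play cost $\sum_{i<\nu}\mathit{EL}_i-\nu t$. This gives the claim on expensive games. In a cheap game, the player repeats the closed run forever. ∎

**Penalizing faults.** Each of our simulations is proved sound by showing that one fault costs more than correct behavior can ever save.

**Lemma 2.** *Let $C\ge0$, and let a run be cut into pieces, each declared regular or faulty. Assume that every faulty piece costs more than $C$, and that every run made of regular pieces costs at least $-C$. Then the run costs at least $-C$. If it is closed and contains a faulty piece, its cost is positive.*

*Proof.* With $f$ faulty pieces there are at most $f+1$ maximal stretches of regular ones. If the run is closed and $f\ge1$, rotate it to end with a faulty piece. At most $f$ stretches remain. ∎

### 3.2 Checking a long path

We reduce from the following problem.

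**Problem 2.** *Let $V=\{0,\dots,2^n-1\}$ with $n\ge1$. Given a Boolean circuit with $2n$ inputs defining $R\subseteq V\times V$, and vertices $\mathsf{src},\mathsf{tgt}\in V$, is there an $R$-path of exactly $2^n$ edges from $\mathsf{src}$ to $\mathsf{tgt}$? Vertices may repeat.*

This problem is PSPACE-hard: take the configuration graph of a polynomial-space machine, with a self-loop on its unique accepting configuration. We fix an instance and call such a path a *solution*.

**The automaton.** We define a priced automaton $\mathcal A_1$ with one state, exponentially many transitions and all rates equal to $1$. Let
$$\langle u,v\rangle=1+2^nu+v\in[1,4^n],\qquad U_i=16^{(n+1)(n-i)}\quad(0\le i\le n).$$
The digit of weight $U_i$ is meant to hold either $0$ or the endpoints of a path of $2^i$ edges. Digit $0$ is the most significant.

A transition of *rank* $j\in\{0,\dots,n\}$ is a tuple of vertices $\tau=(v_j,\dots,v_0,v)$ with $(v_0,v)\in R$. If $j=n$, we also require $v_n=\mathsf{src}$ and $v=\mathsf{tgt}$. For $0\le i<n$, put
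$$d_i(\tau)=\begin{cases}-\langle v_{i+1},v_i\rangle&\text{if } i<j,\\ \langle v_j,v\rangle&\text{if } i=j,\\ 0&\text{if } i>j.\end{cases}$$
For $0\le i\le n$, put
$$w_i(\tau)=\sum_{i\le h<n}U_h\,d_h(\tau),\qquad c_i(\tau)=\sum_{i\le h<n}2^hU_h\min(0,d_h(\tau)).$$
The transition $\tau$ has effect $w_0(\tau)$ and price $c_0(\tau)$. It merges $j$ stored paths with one new edge, and it refunds $2^h$ steps of storage for the path removed from digit $h$.

**Illustration.** For $n=2$, a solution $u_0\dots u_4$ is checked as follows.

| move | rank | digit 0 afterwards | digit 1 afterwards |
|---|---|---|---|
| 1 | 0 | $\langle u_0,u_1\rangle$ | $0$ |
| 2 | 1 | $0$ | $\langle u_0,u_2\rangle$ |
| 3 | 0 | $\langle u_2,u_3\rangle$ | $\langle u_0,u_2\rangle$ |
| 4 | 2 | $0$ | $0$ |

Each entry of digit $h$ is held for $2^h$ steps and then refunded, so the total cost is $0$.

**Blocks.** A *$0$-block* is a single transition. For $i<n$, an *$(i+1)$-block* is a concatenation of two $i$-blocks whose respective last transitions $\tau'$ and $\tau$ satisfy three conditions: $\tau'$ has rank $i$, $\tau$ has rank greater than $i$, and $d_i(\tau')+d_i(\tau)=0$. The last transition of an $i$-block always has rank at least $i$.

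**Lemma 3.**

1. *An $i$-block ending in $\tau=(v_j,\dots,v_0,v)$ has effect $w_i(\tau)$ and, from level $x$, cost $2^ix+c_i(\tau)$. The $R$-edges of its transitions form a path of $2^i$ edges from $v_i$ to $v$. In particular, every $n$-block spells a solution.*
2. *Every solution is spelled by an $n$-block that forms a closed run of cost $0$ from level $0$.*

*Proof.* (1) The case $i=0$ is the definition. For an $(i+1)$-block, let $d=d_i(\tau')=-d_i(\tau)$. Then
$$w_i(\tau')=U_id,\quad c_i(\tau')=0,\quad w_i(\tau)=w_{i+1}(\tau)-U_id,\quad c_i(\tau)=c_{i+1}(\tau)-2^iU_id.$$
By induction, the effect is $w_{i+1}(\tau)$ and the cost is $2^ix+2^i(x+U_id)+c_i(\tau)=2^{i+1}x+c_{i+1}(\tau)$. Since $d=\langle v_{i+1},v_i\rangle$, the first half spells a path from $v_{i+1}$ to $v_i$. The second half continues it to $v$.

(2) Let $u_0\dots u_{2^n}$ be a solution. For $1\le k\le2^n$, let $2^j$ be the largest power of two dividing $k$. Define $\tau_k$ of rank $j$ by $v=u_k$ and $v_i=u_{k-2^i}$. If $2^{i+1}$ divides $k$, then $\tau_{k-2^i}$ has rank $i$, and
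$$d_i(\tau_{k-2^i})=\langle u_{k-2^{i+1}},u_{k-2^i}\rangle=-d_i(\tau_k).$$
So $\tau_1\dots\tau_{2^n}$ is an $n$-block. Each amount subtracted cancels its own earlier addition, so the level stays non-negative. By (1), the effect and the cost from level $0$ are both $0$. ∎

**Soundness.** A run may try to borrow from a higher digit, or to remove less than was stored. We exclude this one digit at a time.

**Lemma 4.** *Every run of $\mathcal A_1$ costs at least $-U_0$. Every closed run of cost at most $0$ is, up to rotation, a concatenation of $n$-blocks.*

*Proof.* By downward induction on $i$, we prove both claims for runs that are concatenations of $i$-blocks, with $U_i$ in place of $U_0$. For $i=n$ they hold because an $n$-block costs $2^nx\ge0$.

Let $i<n$, and write $U=U_i$, $L=2^i$ and $B=8^nU_{i+1}$. Then $|w_{i+1}(\tau)|\le B$ and $|c_{i+1}(\tau)|\le B$ for all $\tau$, and $U\ge32LB$. By Lem. 3, an $i$-block from level $x$ to level $x'$ with last transition $\tau$ is of one of two kinds.

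- It is *rising* if $\tau$ has rank $i$. Then $x'=x+Ud$ for some integer $d\ge1$, and the cost is $Lx$. We call $x$ its *base*.
- It is *falling* otherwise. Then $x'=x-Ud+w_{i+1}(\tau)$ for some integer $d\ge1$, and the cost is $L(x'-w_{i+1}(\tau))+c_{i+1}(\tau)\ge x'-2LB$. We call $x'$ its base.

Declare a block faulty if its base is at least $U/4$. It then costs at least $U/4-2LB>3LB$.

A regular rising block starts below $U/4$ and ends above $U/4$. A regular falling block does the opposite. Consecutive regular blocks therefore alternate in kind.

Suppose that a regular rising block with parameter $d$ is followed by a regular falling block with parameter $d'$. The pair starts and ends in $[0,U/4)$, so $U|d-d'|<U/4+B<U$. Hence $d=d'$, and the pair is an $(i+1)$-block.

A run of regular blocks thus consists of at most one falling block, then $(i+1)$-blocks, then at most one rising block. By induction it costs at least $-2LB-U_{i+1}\ge-3LB$. Lem. 2 with $C=3LB\le U$ gives the first claim. It also shows that a closed run of cost at most $0$ has only regular blocks. These alternate cyclically, so some rotation is a concatenation of $(i+1)$-blocks, and the induction hypothesis applies. ∎

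### 3.3 Affine transitions

Call a one-state automaton with rates $1$ *affine* if its transitions are indexed by all $b\in\{0,1\}^k$, with effect $w(b)$ and price $c(b)$ given by affine functions with integer coefficients. We bring $\mathcal A_1$ into this form by the usual encoding of circuits into subset-sum. From now until the end of Sect. 4, let $C=U_0$.

**Lemma 5.** *One can compute in polynomial time the coefficients of an affine automaton $\mathcal A_2$, some of whose transitions are called valid, with the following properties.*

1. *Each valid $b$ encodes a transition $\tau_b$ of $\mathcal A_1$ with the same effect and price. Every transition of $\mathcal A_1$ is encoded.*
2. *Every run costs at least $-C$. Closed runs of cost at most $0$ use only valid transitions.*

*Proof.* Build a NAND circuit that tests whether its input encodes a transition of $\mathcal A_1$ and outputs its effect and price in two's complement. The vector $b$ has one bit for each input, and a value bit $g$ and a slack bit $s$ for each gate.

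If a gate has inputs $y,y'$, the equation $y+y'+2g-s-2=0$ has a solution $s\in\{0,1\}$ exactly when $g$ is the correct value. One more equation states that the test succeeds. All left-hand sides take values in $[-3,3]$. Summing them with distinct powers of $4$ as coefficients gives an affine function $\Phi$ that vanishes exactly when they all do. Call $b$ valid if $\Phi(b)=0$.

Let $\tilde w(b)$ and $\tilde c(b)$ be the numbers represented by the output bits. They are linear in $b$. Let $B$ bound their absolute values on $\{0,1\}^k$, let $H=C+2B+1$, and set
$$w=\tilde w+2H\Phi,\qquad c=\tilde c+H\Phi.$$
Then (1) holds. If $\Phi(b)\ge1$, the move costs at least $H-B>C$. If $\Phi(b)\le-1$, it can only be taken from a level $x\ge2H|\Phi(b)|-B$, so it costs at least $H|\Phi(b)|-2B>C$. Now (2) follows from Lem. 2 and Lem. 4. ∎

## 4 Games with a Single Choice State

Let $A\subseteq\mathbb Z$ be a finite set of *steps*. The *star game* $G_A$ has an initial state $s$ and, for each $a\in A$, a state $s_a$, an edge $(s,s_a)$ of weight $a$ and an edge $(s_a,s)$ of weight $0$.

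A *walk* is a sequence $x_0,\dots,x_\nu$ in $\mathbb N$ with increments in $A$. Given a threshold $t$, its cost is $\sum_{i<\nu}(x_i-t)$. Walks are thus the runs of a one-state priced automaton. Up to rotation, the closed runs of $G_A$ are the closed walks, with twice their cost.

### 4.1 Reduction and complexity

We simulate one transition of $\mathcal A_2$ by a sequence of positive steps followed by one negative step. Each positive step is a sum of four terms. In decreasing order of magnitude, they fix the number of steps, fix their order, force three consecutive steps to carry the same bit, and implement the effect and the price. A price can be implemented because an amount added one step earlier is counted once more in the average.

**The reduction.** Write the effect and price of $\mathcal A_2$ as $w(b)=w_0+\sum_{h=1}^kw_hb_h$ and $c(b)=c_0+\sum_{h=1}^kc_hb_h$. In this section, $w_h$ and $c_h$ denote these coefficients. Let $m=3k$ and $\ell=m+1$. For $1\le h\le k$, set
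$$(\sigma_{3h-2},\sigma_{3h-1},\sigma_{3h})=(1,-2,1),$$
$$y_{3h-2}=0,\qquad y_{3h-1}=\ell c_h-(\ell-3h)w_h,\qquad y_{3h}=w_h-y_{3h-1}.$$
Summing over $p\in\{3h-2,3h-1,3h\}$, we get
$$\sum\sigma_p=\sum(\ell-p)\sigma_p=0,\qquad\sum y_p=w_h,\qquad\sum(\ell-p)y_p=\ell c_h.\tag{1}$$

Let $B$ be the maximum of $|w_0|$, $|c_0|$ and all $|y_p|$. Put
$$K=\ell^2(B+C+3),\qquad P=2K^{k+m},\qquad M=2\ell(P+C+1).$$
For $1\le p\le m$ and $\beta\in\{0,1\}$, define
$$a(p,\beta)=M+K^{k+p}+\beta\,\big(\sigma_pK^{\lceil p/3\rceil}+y_p\big),$$
$$D=\sum_{p=1}^m a(p,0)-w_0,\qquad t=\frac1\ell\sum_{p=1}^m(\ell-p)\,a(p,0)-c_0.$$
The set $A$ consists of all $a(p,\beta)$ and of $-D$. The threshold $t$ is an integer because $\ell$ divides $M$ and $K$. Since $\sum_p(\ell-p)=m\ell/2$, we have
$$|a(p,\beta)-M|\le P,\qquad|D-mM|\le P,\qquad|t-mM/2|\le P.\tag{2}$$
In particular, $t>0$, and every step other than $-D$ is positive.

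**Rounds.** A *round* is a walk consisting of $\nu\ge0$ positive steps $a_1,\dots,a_\nu$ followed by $-D$. Suppose that $\nu=m$ and that the round leads from $x$ to $x'$. With $\Delta_i=a_i-a(i,0)$, we have $x'=x+w_0+\sum_i\Delta_i$, and the cost is
$$\ell(x+c_0)+\sum_{i=1}^m(\ell-i)\Delta_i\;=\;\ell(x'+c_0-w_0)-\sum_{i=1}^m i\,\Delta_i.\tag{3}$$

For $b\in\{0,1\}^k$, let $\rho_b$ be the round with $m$ positive steps $a_i=a(i,b_{\lceil i/3\rceil})$. By (1) and (3), it has effect $w(b)$ and cost $\ell(x+c(b))$. It can be played from $x$ exactly when $x+w(b)\ge0$. So $\rho_b$ simulates the transition $b$, with the cost multiplied by $\ell$. All other rounds are penalized.

**Lemma 6.** *Every round that is not of the form $\rho_b$ costs more than $\ell C$.*

*Proof.* *Wrong length.* The cost is $\nu+1$ times the amount by which the mean of the $\nu+1$ starting levels exceeds $t$.

If $\nu\ge m+1$, these levels are at least $0,\,M-P,\,\dots,\,\nu(M-P)$. Their mean is then at least $(m+1)(M-P)/2$.

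If $\nu\le m-1$, the last of them is at least $D$, and consecutive ones differ by at most $M+P$. Their mean is then at least $mM-P-(m-1)(M+P)/2$.

In both cases, by (2), the mean exceeds $t$ by at least $M/2-\ell P=\ell(C+1)$.

*Right length.* Now let $\nu=m$ and $a_i=a(p_i,\beta_i)$. Expand
$$\Delta_i=\beta_iy_{p_i}+\sum_{d=1}^{k+m}K^d\Delta_{i,d}.$$
Here, with brackets denoting truth values,
$$\Delta_{i,k+p}=[p_i=p]-[i=p]\quad(1\le p\le m),\qquad\Delta_{i,h}=\beta_i\sigma_{p_i}\big[\lceil p_i/3\rceil=h\big]\quad(1\le h\le k).$$
Let $F_d=\sum_i(\ell-i)\Delta_{i,d}$ and $F'_d=-\sum_ii\,\Delta_{i,d}$. Both have absolute value at most $\ell^2$. Using $x\ge0$ on the left of (3) and $x'\ge0$ on the right, we see that the cost is at least
$$\max\Big(\sum_dK^dF_d,\ \sum_dK^dF'_d\Big)-\ell^2B.$$

It suffices to find $d$ such that $\max(F_d,F'_d)\ge1$ and $F_e=F'_e=0$ for all $e>d$. The cost is then at least
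$$K^d-2\ell^2K^{d-1}-\ell^2B\ \ge\ K-2\ell^2-\ell^2B\ =\ \ell^2(C+1).$$

Suppose first that $p_i\ne i$ for some $i$. Take the largest $p$ for which $I=\{i:p_i=p\}$ differs from $\{p\}$, and let $d=k+p$. Then $\Delta_{i,e}=0$ for all $i$ and all $e>d$, and $I\subseteq\{1,\dots,p\}$. If $I$ is empty, then $F'_d=p\ge1$. Otherwise $I$ contains some $i<p$, and $F_d\ge(\ell-i)-(\ell-p)\ge1$.

Suppose next that $p_i=i$ for all $i$. As the round is not a $\rho_b$, there is a largest $d\le k$ for which $\beta_{3d-2},\beta_{3d-1},\beta_{3d}$ are not all equal. For $e>k$ all $\Delta_{i,e}$ vanish, and for $d<e\le k$ we have $F_e=F'_e=0$ by (1). Put
$$q=3d-1,\qquad \alpha=\beta_{q-1}-2\beta_q+\beta_{q+1}\ne0,\qquad \eta=\beta_{q-1}-\beta_{q+1}\ge-1.$$
Then $F_d=(\ell-q)\alpha+\eta$ and $F'_d=-q\alpha+\eta$. Since $2\le q\le\ell-2$, we get $F_d\ge1$ if $\alpha>0$, and $F'_d\ge1$ if $\alpha<0$. ∎

We can now describe all closed walks whose average meets the threshold.

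**Lemma 7.** *Up to rotation, every closed walk of cost at most $0$ has the form $\rho_{b^1}\cdots\rho_{b^\nu}$, where all $b^i$ are valid and $\tau_{b^1}\cdots\tau_{b^\nu}$ is a concatenation of $n$-blocks. Conversely, every solution yields a closed walk from $0$ with cost $0$ and $\ell2^n$ steps.*

*Proof.* A closed walk uses $-D$, so some rotation of it is a sequence of rounds. By Lem. 5, every sequence of rounds of the form $\rho_b$ costs at least $-\ell C$. By Lem. 2 and Lem. 6, a closed walk of cost at most $0$ contains no other rounds. It therefore simulates a closed run of $\mathcal A_2$ of cost at most $0$, and Lem. 5 and Lem. 4 give the stated form. For the converse, simulate the run of Lem. 3(2). ∎

**Complexity.** By Lem. 7 and Lem. 3(1), the game $G_A$ with threshold $t$ is cheap if Problem 2 has a solution, and expensive otherwise. With Lem. 1 and the upper bound of [5], this proves our first theorem.

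**Theorem 8.** *The one-player $\mathit{AE}_L$ problem, with weights and threshold in binary, is PSPACE-complete. Hardness holds for star games with exactly one negative weight and an integer threshold, for both $\overline{\mathit{AE}}$ and $\underline{\mathit{AE}}$.*

### 4.2 Size of winning plays

A *straight-line program* is an acyclic grammar in which each nonterminal has one rule, producing either a letter or two nonterminals. Such programs succinctly express nested loops with binary repetition counts. They are therefore natural certificates for a winning *lasso* $\alpha\gamma^\omega$, where $\alpha$ and $\gamma$ are finite sequences of edges. The next theorem shows that these certificates can be very large.

**Theorem 9.** *For each $n\ge1$ there are a star game and a threshold, of total size polynomial in $n$, with the following property. A winning lasso exists, but for every winning lasso $\alpha\gamma^\omega$, every straight-line program for $\gamma$ has at least $2^n/\mathrm{poly}(n)$ rules.*

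*Proof.* Apply the reduction to $R=\{(u,\,u+1\bmod2^n):u\in V\}$ with $\mathsf{src}=\mathsf{tgt}=0$. The unique solution uses $2^n$ distinct edges, and it yields a winning lasso.

In any winning lasso, $\gamma$ has total weight $0$: a negative weight violates safety, and a positive one makes the average infinite. So $\gamma$ is a closed run of cost at most $0$. By Lem. 7 and Lem. 3(1), some rotation of it contains $\rho_b$ for $2^n$ different vectors $b$. These rounds are distinct, since $a(p,0)\ne a(p,1)$. The rotation cuts at most one round, so $\gamma$ has at least $2^n-1$ distinct factors of length $2\ell$.

We finish with a standard count (see [6]). Each factor of length $2\ell$ straddles the boundary between the two halves of some rule, and each rule accounts for fewer than $2\ell$ such factors. Hence there are at least $(2^n-1)/(2\ell)$ rules. ∎

## 5 Games on a Fixed Graph

The number of edges of $G_A$ grows with the instance. We now store the whole set $A$ in a constant number of weights.

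### 5.1 Removing rates and prices

When several choice states are allowed, a rate can be simulated by a delay, and a price by a short detour.

**Lemma 10.** *From a priced automaton with $s$ states and $e$ transitions, one can compute in polynomial time a game with $s+4e$ states and $6e$ edges, and an integer threshold. The graph of the game depends only on the graph of the automaton. The game is cheap if the automaton is cheap, and expensive if the automaton is expensive.*

*Proof.* Double all rates and prices, so that all rates are at least $2$. Take $\Gamma$ from Lem. 1, let $B$ bound $|w|+|c|$ over all transitions, and let $H=2(\Gamma+B+1)$.

Consider a transition from $q$ to $q'$ with effect $w$, rate $\lambda=m+2$ and price $c$. Replace it by a fresh state $\hat q$ and three transitions of rate $1$:

- from $q$ to $\hat q$, with effect $0$ and price $0$;
- a loop on $\hat q$, with effect $H$ and price $-mH/2$;
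- from $\hat q$ to $q'$, with effect $w-mH$ and price $c-mH/2$.

A traversal from level $x$ that takes the loop $\nu$ times ends at $x'=x+w+(\nu-m)H$. It costs
$$x+(\nu+1)\frac{x+x'-w}{2}+c.$$
For $\nu=m$, the effect is $w$ and the cost is $\lambda x+c$, as for the original transition. For $\nu\ne m$, we have $x+x'\ge|x'-x|\ge H-|w|$, so the cost is at least $H/2-B>\Gamma$.

Cheap automata therefore stay cheap. Every closed run is, up to rotation, a sequence of traversals. So expensive automata stay expensive, by Lem. 1 and Lem. 2.

Now let the threshold $t$ be the largest absolute price. Replace each transition, of effect $w$ and price $c$, by two edges through a fresh state, with weights $2(t+c)\ge0$ and $w-2(t+c)$. From level $x$, these edges can be taken exactly when $x+w\ge0$, and together they cost $2(x+c)$. ∎

### 5.2 Choosing a step with two loops

**Normalization.** Take $A$ and $t$ from Sect. 4.1, let $\Gamma=(t+1)^2+1$, and multiply $A$ and $t$ by $2\Gamma$. For the scaled instance, let $C=\max(4\Gamma^2,\ell2^nt)$. We have two cases.

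- **(Y)** If Problem 2 has a solution, there is a closed walk from $0$, of cost $0$, with all levels at most $C$.
- **(N)** Otherwise, every walk of $\nu$ steps costs at least $2\nu-C/2$.

For (Y), the levels of the walk given by Lem. 7 sum to $\ell2^nt$. For (N), divide all levels by $2\Gamma$ and round down. This gives a walk of the unscaled instance, to which Lem. 1 applies.

**Encoding the steps.** Write $A=\{a_1>\dots>a_r\}$. Let $g_j=a_j-a_r+1$ and $M=1+\prod_jg_j$. Each $g_j$ lies in $[1,M)$ and is invertible modulo $M$. Define
$$\delta_{r+1}=0,\qquad\delta_r=1,\qquad\delta_{j-1}=b_j\delta_j-\delta_{j+1}\quad(j=r,\dots,1).$$
For $j\ge2$, we choose $b_j\in[2,M+1]$ so that $\delta_{j-1}\equiv g_{j-1}\pmod M$. This is possible because $\delta_j\equiv g_j$ is invertible. We choose $b_1=C+2t+3$.

Then $\delta_0>\dots>\delta_{r+1}$. With $Q=\delta_0$ and $P=\delta_1$, we have
$$Q>C+2t+2,\qquad(\delta_j-1)\bmod M=a_j-a_r\quad(1\le j\le r).\tag{4}$$

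The two numbers $P$ and $Q$ determine all the $\delta_j$. We recover them as the equality cases of an inequality on the area under a walk.

**Lemma 11.** *Let $N\ge1$, and let $z_0=0,z_1,\dots,z_N$ be non-negative integers with increments in $\{-P,\,Q-P\}$. Assume that $\delta:=Q-z_N\ge1$, and put*
$$X=2\sum_{i<N}z_i+(N-1)(\delta-Q).$$
*Then $X$ is a non-negative multiple of $Q$. If $X=0$, then $\delta\in\{\delta_1,\dots,\delta_r\}$. Conversely, each of these values is obtained by such a sequence with $X=0$ and $N<Q$.*

*Proof.* Define $N_0=0$, $N_1=1$ and $N_{j+1}=b_jN_j-N_{j-1}$. This sequence is increasing. Let $\mathbf v_j=(N_j,\delta_j)$.

The vectors $\mathbf v_0=(0,Q)$ and $\mathbf v_1=(1,P)$ form a basis of the lattice $\mathcal L=\{(i,y)\in\mathbb Z^2:y\equiv iP\pmod Q\}$. Since $\mathbf v_{j+1}=b_j\mathbf v_j-\mathbf v_{j-1}$, every consecutive pair is a basis. Comparing determinants gives $\mathbf v_{r+1}=(Q,0)$.

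The cones spanned by consecutive pairs cover the non-negative quadrant. Each point of $\mathcal L$ in this quadrant is therefore a non-negative integer combination of such a pair. It follows that:

$(*)$ *every point of $\mathcal L$ with two positive coordinates is coordinatewise at least some $\mathbf v_j$ with $1\le j\le r$.*

Modulo $Q$, we have $z_i\equiv-iP$ and $\delta\equiv NP$. So for $0<i<N$, the number $z_i+z_{N-i}+\delta$ is a positive multiple of $Q$. The first claim follows from
$$X=\sum_{0<i<N}(z_i+z_{N-i}+\delta-Q).$$

If $X=0$, every term vanishes, so $z_i\le Q-\delta$ for $1\le i\le N$. By $(*)$, there is $j\in[1,r]$ with $N_j\le N$ and $\delta_j\le\delta$. The number $z_{N_j}$ is non-negative and congruent to $-\delta_j$, so $z_{N_j}\ge Q-\delta_j$. Hence $\delta\le\delta_j$, and so $\delta=\delta_j$.

Conversely, take $N=N_j<Q$ and $z_i=(-iP)\bmod Q$. Then $\delta=\delta_j$. For $0<i<N$, apply $(*)$ to $(i,Q-z_i)$. It yields an index $h<j$ with $Q-z_i\ge\delta_h>\delta$. Thus $z_i+z_{N-i}+\delta<2Q$, and every term of $X$ vanishes. ∎

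### 5.3 Reduction and complexity

We build an automaton $\mathcal A_3$ on a ring of six states $q_0,\dots,q_5$, with $q_0$ initial. One *tour* of the ring, from $q_0$ back to $q_0$, simulates one step of a walk.

The level has three parts. A coarse part makes the player pay the quantity $X$ of Lem. 11. A finer part checks linear equations between the numbers of loop iterations. The finest part holds the level of the simulated walk. We use rational numbers for readability and rescale them afterwards.

**The reduction.** Let $\kappa=2Q+2$, $T=5Q+M$ and $\Theta=C+2t+\kappa T+1$. There are eight self-loops. The small rate $\mu$ is fixed below.

| loop | state | coarse effect | rate | price |
|---|---|---|---|---|
| 1 | $q_1$ | $-P$ | $2$ | $\kappa-1$ |
| 2 | $q_1$ | $Q-P$ | $2$ | $\kappa-1$ |
| 3 | $q_2$ | $1$ | $\mu$ | $\kappa$ |
| 4 | $q_3$ | $0$ | $1$ | $\kappa-2Q-\frac12$ |
| 5 | $q_4$ | $-M$ | $\mu$ | $\kappa$ |
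| 6 | $q_4$ | $-1$ | $\mu$ | $\kappa$ |
| 7, 8 | $q_4$ | $0$ | $\mu$ | $\kappa$ |

Let $n_i$ be the number of times a tour takes loop $i$. Write $N=n_1+n_2$ and $\delta=Q+NP-n_2Q$. We want every tour to satisfy
$$n_3=2\delta,\quad n_4=N-1,\quad Mn_5+n_6=\delta-1,\quad n_6+n_7=M-1,\quad\sum_in_i=T.\tag{5}$$
As in Lem. 5, we combine these equations as digits in a sufficiently large base. This gives an integer affine form $\Phi=e_0+\sum_ie_in_i$ that, whenever $\sum_in_i\le\Theta$, vanishes exactly when (5) holds. Put
$$B=1+|e_0|+\Theta\max_{i\ge1}|e_i|,\qquad\epsilon=\frac1{4\Theta B},$$
$$\Lambda=\frac{2\Theta+|a_r|+1}{\epsilon},\qquad\mu=\frac1{2(\Theta+4)(\Theta Q+1)}.$$

The effect of loop $i$ is its coarse effect plus $\epsilon e_i$. Loop 6 adds a further $1/\Lambda$. The six transitions of the ring are as follows.

| transition | effect | rate | price |
|---|---|---|---|
| $q_0\to q_1$ | $\frac12$ | $\Lambda$ | $0$ |
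| $q_1\to q_2$, $\ q_2\to q_3$, $\ q_3\to q_4$ | $0$ | $\mu$ | $0$ |
| $q_4\to q_5$ | $-Q-\frac32+\epsilon e_0+a_r/\Lambda$ | $\mu$ | $0$ |
| $q_5\to q_0$ | $0$ | $\Lambda$ | $-(2t+\kappa T+1)$ |

All effects are multiples of $1/\Lambda$, and levels range over $\frac1\Lambda\mathbb N$. Multiplying levels and effects by $\Lambda$, rates by $1/\mu$ and prices by $\Lambda/\mu$ gives an automaton with integer data. This multiplies every cost by $\Lambda/\mu$, so it suffices to analyze the rational version.

**Lemma 12.** *Consider a tour from level $x/\Lambda$ to level $x'/\Lambda$. Either it costs more than $C$, or it is regular, meaning that*
$$x'-x\in A\quad\text{and its cost lies in }[\,x+x'-2t-2,\ x+x'-2t\,].$$
*For all integers $x,x'\in[0,C]$ with $x'-x\in A$, there is a regular tour from $x/\Lambda$ to $x'/\Lambda$.*

*Proof.* Every loop has price at least $1$, so the tour costs at least $x+x'+\sum_in_i-(\Theta-C)$. We may therefore assume that $x$, $x'$ and $\sum_in_i$ are all at most $\Theta$.

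*The equations hold.* Let $J$ be the sum of all coarse effects minus $(Q+1)$. It is an integer, and
$$\frac{x'-x-n_6-a_r}{\Lambda}=J+\epsilon\Phi.\tag{6}$$
The left-hand side has absolute value less than $\epsilon$, and $|\Phi|\le B-1$. So $|J|<\epsilon B<1$. This gives $J=0$, and then $\Phi=0$. Hence (5) holds and $x'=x+n_6+a_r$. In particular, $N\ge1$ and $\delta\ge1$.

*The coarse part is non-negative.* In states $q_1,\dots,q_4$, the level is $z+\frac12+\theta$, where $z$ is the sum of the coarse effects so far and
$$|\theta|\le\frac{2\Theta}{\Lambda}+\epsilon(B-1)\le\frac1{4\Theta}.$$
So the level is non-negative exactly when $z\ge0$. The values $z_0,\dots,z_N$ of $z$ in $q_1$ thus satisfy the hypotheses of Lem. 11, with $z_N=Q-\delta$.

*The cost.* An iteration of loop 1 or 2 costs $\kappa+2z+2\theta$. In $q_3$ we have $z=z_N+n_3=Q+\delta$, so each of the $N-1$ iterations of loop 4 costs $\kappa+\delta-Q+\theta$. The terms in $\theta$ add up to at most $\frac12$ in absolute value.

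There are at most $\Theta+4$ moves of rate $\mu$, all from levels at most $\Theta Q+1$. Apart from their prices, they cost at most $\frac12$ in total. The terms $\kappa$ add up to $\kappa T$, which the last transition refunds. The cost of the tour is therefore within $1$ of
$$x+x'-2t-1+X.$$

If $X>0$, then $X\ge Q$, and the cost is at least $Q-2t-2>C$. If $X=0$, then $\delta=\delta_j$ for some $j\in[1,r]$. By (4) and (5), $n_6=a_j-a_r$. So $x'=x+a_j$, and the tour is regular.

*Existence.* Suppose that $x'=x+a_j$. In $q_1$, follow the sequence that Lem. 11 provides for $\delta_j$. Choose $n_3,\dots,n_8$ according to (5). This is possible because $n_1+\dots+n_7\le5Q+M=T$.

The coarse part stays non-negative and ends at $Q+1$. Thus $J=\Phi=0$, all levels are non-negative, and by (6) the tour ends at $x'/\Lambda$. The estimate above, with $X=0$, shows that it is regular. ∎

**Complexity.** In case (Y), simulate the closed walk by regular tours. The resulting closed run starts at level $0$ and costs at most twice the cost of the walk, which is $0$. So $\mathcal A_3$ is cheap.

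In case (N), a sequence of $\nu$ regular tours follows a walk $x_0,\dots,x_\nu$. It costs at least
$$\sum_{i=0}^{\nu-1}(x_i-t)+\sum_{i=1}^{\nu}(x_i-t)-2\nu\ \ge\ 2\nu-C.$$
Indeed, each of the two sums is the cost of a walk of $\nu$ steps; for the second, append a positive step after $x_\nu$.

Applying this bound to arbitrarily many repetitions shows that a closed sequence of regular tours has positive cost. By Lem. 2, so does every other closed run through $q_0$. A closed run avoiding $q_0$ consists only of loops, each costing at least $1$. So $\mathcal A_3$ is expensive.

The graph of $\mathcal A_3$ has 6 states and 14 transitions, and it does not depend on the instance. Lem. 10 and Lem. 1 now give our second hardness result.

**Theorem 13.** *There is a fixed graph with 62 states and 84 edges, with a fixed initial state, on which the one-player $\mathit{AE}_L$ problem is PSPACE-complete. The input consists of the weights and an integer threshold, in binary. Hardness holds for both $\overline{\mathit{AE}}$ and $\underline{\mathit{AE}}$.*

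**Approximation.** Both reductions produce a game and a threshold $t$ such that, by Lem. 1, the value is either at most $t$ or at least $t+1/\Gamma$. Let $W_0$ be the largest absolute weight, and fix $\varepsilon\in(0,1)$. Multiply all weights by $F=(3\Gamma W_0)^{\lceil1/\varepsilon\rceil}$, a number with polynomially many bits. This multiplies the value by $F$, so the gap becomes $F/\Gamma>2(FW_0)^{1-\varepsilon}$.

**Corollary 14.** *For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to approximate the value of a one-player game with binary weights within additive error $W^{1-\varepsilon}$, where $W$ is the largest absolute weight. This holds for star games with one negative weight, and also on the graph of Thm. 13.*
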